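# HOW MANY STEPS DOES THE BREGMAN BALL-PICARD METHOD NEED? SHARP COUNTS FOR THE ENTROPY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bound on the number of steps of the Bregman Ball-Picard method is linear in the initial Bregman distance. We find the true worst-case order for the Boltzmann–Shannon entropy and problems with domain in the unit cube. The dimension $n$ and a sufficiently small radius are fixed, and the starting coordinates are at least $\varepsilon$, with $\varepsilon\to0$. For convex minimization with $n\ge3$ and balls taken in the orthant, the count is $\Theta(\log\log(1/\varepsilon))$. The lower bound holds however the implicit iterates are selected. If the problem and the balls are restricted to the simplex and $n\ge4$, the count under the worst selection rises to $\Theta(\log(1/\varepsilon))$. This is also its order for general monotone inclusions in the orthant with $n\ge3$. By contrast, the Bregman ball-proximal method needs $(\log^*(1/\varepsilon)+O(1))^n$ steps in the worst case, where $\log^*$ is the iterated logarithm.

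**Keywords.** Bregman distance, Ball-Picard method, ball-proximal method, Kullback–Leibler divergence, finite termination.

## 1. Introduction

The ball-proximal method of Gruntkowska, Li, Rane and Richtárik [7] repeatedly minimizes a convex function $f$ over a ball around the current point. Appendix J of [7] introduces a version with Bregman balls. Moudafi [9] turned the Euclidean method into a fixed-point scheme, and El Amri and Moudafi [6] gave that scheme the Bregman form

$$x_k\in\operatorname{Fix}\big(\Pi^h_{B_t(x_{k-1})}\circ J^{A,h}_\lambda\big),\tag{1.1}$$

where $J_\lambda^{A,h}$ is the Bregman resolvent of a maximal monotone operator $A$. They show that the ball contains a zero $x^*$ of $A$ after at most $D_h(x^*,x_0)/t$ steps. For $A=\partial f$, they present (1.1) as the counterpart of the ball-proximal method.

In Euclidean geometry this correspondence is exact: (1.1) is the ball-proximal method applied to the Moreau envelope of $f$. Both methods therefore satisfy the sharp fixed-dimension bound of Richtárik and Li [10], which is linear in the ratio of the initial distance to the radius.

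We ask whether the two methods remain equally fast for a non-Euclidean kernel, and how many steps (1.1) really needs. We take the entropy, problems with domain in $[0,1]^n$, and $x_0\in[\varepsilon,1]^n$. The bound of [6] is then $O(\log(1/\varepsilon))$. For fixed $n$ and fixed $t\le10^{-7}$, we obtain the following worst-case counts as $\varepsilon\to0$.

| Method and problem | Steps | Dimension | Result |
|---|---|---|---|
| (1.1), minimization, balls in the orthant | $\Theta(\log\log(1/\varepsilon))$ | $n\ge3$ | Theorems 3.1, 3.2 |
| (1.1), minimization, problem and balls in the simplex | $\Theta(\log(1/\varepsilon))$ | $n\ge4$ | Theorem 4.1 |
| Ball-proximal, minimization | $(\log^*(1/\varepsilon)+O(1))^n$ | $n\ge1$ | Theorem 5.1 |
| (1.1), monotone inclusion, balls in the orthant | $\Theta(\log(1/\varepsilon))$ | $n\ge3$ | Proposition 6.1 |

The first row is the main result. It improves the bound of [6] exponentially, and its lower bound holds for every selection in (1.1). The second row shows that the improvement can be lost entirely, under an unfavorable selection, if a simplex constraint already contained in $f$ is also imposed on the balls. The third row shows that neither version matches the ball-proximal method.

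Several ideas come from earlier work. Fejér monotonicity with respect to future points is the basis of self-contraction [2, 5], which underlies [10]. We label chains as in Seidenberg's proof of the Erdős–Szekeres theorem [11], and Zolotov [12] has applied Ramsey arguments to self-contracted curves. Bolte and Pauwels [3] also build convex functions around prescribed oscillations. For mirror flows, Chen, Fan and So [4] prove finite length under additional hypotheses on the objective. To our knowledge, none of these works gives the dependence on $\varepsilon$ found here.

## 2. Preliminaries

Let $h(z)=\sum_i(z_i\log z_i-z_i)$ on $\mathbb R^n_+$. Logarithms of vectors are taken coordinatewise. The Bregman distance and ball are

$$D(z,x)=\sum_i d(z_i,x_i),\qquad d(a,b)=a\log\frac ab-a+b,\qquad B_t(x)=\{z\ge0: D(z,x)\le t\}.$$

The function $D(z,x)$ is convex in $\log x$. We use three elementary estimates:

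$$|d(a,b)-a\log(1/b)|\le1\qquad(0\le a\le1,\ 0<b\le1),\tag{2.1}$$

$$\tfrac12\min(a,b)\log^2\tfrac ab\le d(a,b)\le\tfrac12\max(a,b)\log^2\tfrac ab,\tag{2.2}$$

$$(\sqrt a-\sqrt b)^2\le d(a,b)\le (a-b)^2/b=(\sqrt a-\sqrt b)^2\big(1+\sqrt{a/b}\big)^2.\tag{2.3}$$

We write $\exp^{[r]}$ for the $r$-fold exponential, and $\log^*s$ for the least $r\ge0$ with $\exp^{[r]}(1)\ge s$. The probability simplex is $\Delta$, and $\mathbf 1=(1,\dots,1)$.

### 2.1. Standing assumptions

Throughout, $0<t\le1$, $\lambda>0$, $M=\log(1/\varepsilon)\ge16$, and $x_0\in[\varepsilon,1]^n$. By convexity, $D(z,x_0)\le nM$ for all $z\in[0,1]^n$.

- **(H0)** *Inclusions.* $A$ is maximal monotone, and its domain lies in $[0,1]^n$ and meets the open orthant.
- **(H1)** *Minimization.* $A=\partial f$, where $f$ is closed and convex and $x_0\in\operatorname{dom}f\subset[0,1]^n$. This implies (H0).

Under (H0), solutions exist, and $J_\lambda=(\log+\lambda A)^{-1}\circ\log$ maps the open orthant continuously into $(0,1]^n$; see [1] for background. Under (H1), $J_\lambda(x)$ minimizes $\lambda f+D(\cdot,x)$.

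A *run of length $N$* is a sequence of positive iterates $x_0,\dots,x_N$ such that none of the balls $B_t(x_0),\dots,B_t(x_{N-1})$ contains a solution. It is *complete* if $B_t(x_N)$ contains one. A run remains a run when the balls are intersected with a sufficiently large box inside the open orthant, as the setting of [6] formally requires.

### 2.2. The structure of a step

For a run of (1.1), put $w_k=J_\lambda(x_k)$ and $g_k=\log x_k-\log x_{k-1}$. We have $w_k\ne x_k$, since otherwise the ball would contain a solution. So the projection in (1.1) is active, and its optimality condition gives $\theta_k\in(0,1)$ with

$$D(x_k,x_{k-1})=t,\qquad \log x_k=(1-\theta_k)\log x_{k-1}+\theta_k\log w_k.\tag{2.4}$$

In particular, $x_k\in(0,1]^n$, and $-g_k$ is a positive multiple of an element of $A(w_k)$. The three-point identity gives, for $z\ge0$,

$$D(z,x_{k-1})-D(z,x_k)=t+\langle g_k,w_k-x_k\rangle+\langle g_k,z-w_k\rangle.\tag{2.5}$$

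The first inner product is positive. The second is nonnegative when $z$ is a solution. This is the estimate of [6], and it gives $N\le nM/t$.

If there is a positive solution $x^*$, then (1.1) is solvable. Indeed, the set $\{z>0:D(x^*,z)\le D(x^*,x_{k-1})\}$ is compact and convex in logarithmic coordinates. It is invariant under $J_\lambda$ and under the projection, so Brouwer's theorem applies.

A ball-proximal step minimizes $f$ over $B_t(x_{k-1})$. Along a run, Slater's condition holds and the multiplier is positive. Hence $x_k=J_\mu(x_{k-1})$ for some $\mu>0$, and (2.4)–(2.5) hold with $w_k=x_k$ and $\theta_k=1$.

**Lemma 2.1.** *Under (H1), every run of either method satisfies*

$$D(w_m,x_k)\le D(w_m,x_{k-1})-t\qquad(1\le k\le m\le N).$$

*In particular, $D(w_m,x_k)\le nM$ for these indices.*

*Proof.* We first show that $f(w_k)$ is nonincreasing. This is clear for the ball-proximal method. For (1.1), equation (2.4) gives

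$$\log x_k-\log w_{k+1}\in\mu\,\partial f(w_{k+1}),\qquad \mu=\frac{\lambda}{1-\theta_{k+1}}>\lambda .$$

Thus $w_k$ minimizes $\lambda f+D(\cdot,x_k)$, while $w_{k+1}$ minimizes $\mu f+D(\cdot,x_k)$. Adding the two resulting inequalities gives $f(w_{k+1})\le f(w_k)$.

The subgradient inequality now yields $\langle g_k,w_m-w_k\rangle\ge0$ for $m\ge k$. Apply (2.5) with $z=w_m$. □

### 2.3. A splitting lemma

The next lemma replaces a bound on divergences by its iterated logarithm, at the cost of splitting the sequence.

**Lemma 2.2.** *Let $S$ be a finite set of integers, and let $a_k\in(0,1]$ satisfy $d(a_m,a_k)\le\Psi$ for all $k\le m$ in $S$. Suppose that $u\ge1$ and $\exp^{[r]}(u)\ge\Psi+1$. Then $S$ can be partitioned into at most $r+1$ sets, on each of which $d(a_m,a_k)\le u+1$ for $k\le m$.*

*Proof.* Write $k\to m$ if $k<m$ and $a_m\log(1/a_k)>u$. We claim that every chain $k_0\to\dots\to k_s$ with $s\ge1$ satisfies

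$$a_{k_s}\log(1/a_{k_0})>\exp^{[s-1]}(u).$$

For $s=1$ this is the definition. For $s\ge2$, put $a=a_{k_s}$ and $U=\exp^{[s-2]}(u)$. The induction hypothesis for $k_1\to\dots\to k_s$ gives $1/a_{k_1}>e^{U/a}$. Hence

$$a\log(1/a_{k_0})>au/a_{k_1}>ae^{U/a}\ge e^U,$$

because $a\mapsto ae^{U/a}$ decreases on $(0,1]$. This proves the claim, and (2.1) then forces $s\le r$.

Label each $k$ by the length of the longest chain starting at $k$. Two indices with the same label are not joined by an arrow, so (2.1) gives the conclusion. □

## 3. The Bregman Ball-Picard Method for Minimization

**Theorem 3.1.** *Under (H1), every run of (1.1) satisfies*

$$N\le C_n\left(\frac{\log M}{\sqrt t}+\frac{\log\log(M/t)}{t}\right),$$

*where $C_n$ depends only on $n$.*

*Proof.* Put $\theta_*=\sqrt t/(20n)$. Call step $k$ *long* if $\theta_k\ge\theta_*$, and *short* otherwise.

*Step 1: short steps.* Let $H_k=\sum_i\sqrt{x_{k,i}}\in[0,n]$. By (2.3), any step increases $H_k$ by at most $\sqrt{nt}$.

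In a short step, suppose that a coordinate rises from $b$ to $a$. By (2.4), $\log(a/b)\le\frac{\theta_k}{1-\theta_k}\log(1/a)$. Since $a\log^2a\le4e^{-2}$, estimate (2.2) gives $d(a,b)\le\theta_k^2$. Also $\sqrt a-\sqrt b\le\theta_k$, by (2.4) and the arithmetic–geometric mean inequality.

The falling coordinates therefore contribute at least $t/2$ to $D(x_k,x_{k-1})$. By (2.3), their square roots fall by at least $\sqrt{t/8}$ in total. Thus

$$H_k-H_{k-1}\le n\theta_*-\sqrt{t/8}\le-\sqrt t/4 .$$

Summing over the run gives

$$N_{\rm short}\le 4n/\sqrt t+4\sqrt n\,N_{\rm long}.\tag{3.1}$$

*Step 2: splitting the long steps.* Let $k\le m$ be long. By (2.4), (2.1) and Lemma 2.1,

$$\theta_*\,w_{m,i}\log(1/w_{k,i})\le w_{m,i}\log(1/x_{k,i})\le nM+1 .$$

Hence $d(w_{m,i},w_{k,i})\le\Psi:=(nM+1)/\theta_*+1$.

Apply Lemma 2.2 to each coordinate, with $r=2$ and $u=\log\log(\Psi+1)\ge1$. This partitions the long steps into at most $3^n$ classes. Within each class,

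$$D(w_m,w_k)\le U:=n(u+1)\qquad(k\le m).$$

*Step 3: counting one class.* Let the class be $k_1<\dots<k_p$, and put $E_k=D(w_{k_p},x_k)$ for $0\le k\le k_p$. We have $E_0\le nM$, and by Lemma 2.1 each step decreases $E_k$ by at least $t$.

If $k$ belongs to the class, convexity of $D$ in $\log x$ and (2.4) give

$$E_k\le(1-\theta_k)E_{k-1}+\theta_kU .$$

So $(E_k-U)_+$ never increases, and it is multiplied by at most $1-\theta_*$ at every step of the class. Let $s=\lceil\theta_*^{-1}\log(nM)\rceil$. If $p>s$, then $E_{k_s}\le U+1$, and

$$0\le E_{k_p}\le U+1-(p-s)t .$$

Therefore $N_{\rm long}\le3^n\big(s+(U+1)/t\big)$. Together with (3.1), this proves the theorem. □

For the lower bound, we make $w_k$ circle around $x_k$ in two coordinates while another coordinate leaves the boundary.

**Theorem 3.2.** *There are absolute constants $c,M_0>0$ with the following property. For $n\ge3$, $\lambda>0$ and $M\ge M_0$, there are a polyhedral $f$ and a point $x_0$ satisfying (H1) such that, for every $t\le10^{-7}$, complete runs of (1.1) exist and every one of them has*

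$$N\ge c\,t^{-1/2}\log M .$$

*Proof.* We may take $\lambda=1$ by scaling $f$, and $n=3$ by fixing any further coordinates at $1$. Let $q=\lfloor\frac12\log_2M\rfloor$, and take $M_0$ so large that $\sqrt M\ge100(q+1)$.

*Step 1: the function.* For $0\le j\le q$, put $v_j=(\frac12+\frac j{2q},\zeta_j)$, where $\zeta_j$ runs cyclically around the four corners of the square $[e^{-2},1]^2$. For $0\le j<q$, set $\tau_j=M2^{-j-1}\ge\sqrt M$. Choose numbers $F_j$ with $F_j-F_{j+1}=\tau_j/(2q)$, and let $\ell_j(a)=\langle a,v_j\rangle-F_j$.

Take $x_0=(\varepsilon,e^{-1},e^{-1})$, and define $f$ through its conjugate:

$$f^*(a)=\max\{\ell_0(a),\dots,\ell_q(a),\ \langle a,x_0\rangle-F\}.$$

Here $F$ is so large that the last term is inactive for $\|a\|_\infty\le M$. The domain of $f$ is the convex hull of $x_0$ and the $v_j$, so it lies in $X=[\varepsilon,1]\times[e^{-2},1]^2$. All minimizers are positive, so complete runs exist. They also lie in $\partial f^*(0)$, so their first coordinate is at least $1/2$.

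*Step 2: the position of $w_k$.* By (2.4), all $x_k$ and $w_k$ lie in $X$. Write $a_k=\log x_k-\log w_k=(-Q_k,b_k)$, so that $|Q_k|\le M$ and $\|b_k\|_\infty\le2$. Since $w_k\in\partial f^*(a_k)$, it is a convex combination of the $v_j$ that maximize $\ell_j(a_k)$. Now

$$\ell_{j+1}(a_k)-\ell_j(a_k)=\frac{\tau_j-Q_k}{2q}+\langle b_k,\zeta_{j+1}-\zeta_j\rangle .$$

This has the sign of $\tau_j-Q_k$ whenever $|\tau_j-Q_k|>4q$. The intervals $[\tau_j-4q,\tau_j+4q]$ are disjoint. Hence $w_k$ always lies on some segment $[v_j,v_{j+1}]$.

Put $R_k=\prod_{l\le k}(1-\theta_l)^{-1}$, with $R_0=1$. Then (2.4) becomes

$$R_k\log x_k=\log x_0+\sum_{l\le k}(R_l-R_{l-1})\log w_l .\tag{3.2}$$

Since $w_{l,1}\in[\frac12,1]$, we obtain $\log x_{k,1}\le-M/R_k$ and $|Q_k-M/R_k|\le1$. The sign rule above then gives

$$w_k=v_j\quad\text{if }\ 1.1\cdot2^j\le R_k\le1.9\cdot2^j,\quad 0\le j<q.\tag{3.3}$$

*Step 3: every step has small $\theta_k$.* Define

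$$\xi_k=(1+\log x_{k,2},\,1+\log x_{k,3}),\qquad \eta_k=(1+\log w_{k,2},\,1+\log w_{k,3}).$$

Then $\xi_0=0$ and $\|\eta_k\|_\infty=1$. By (3.2), $\xi_k$ is the average of $0,\eta_1,\dots,\eta_k$ with weights $1/R_k$ and $(R_l-R_{l-1})/R_k$.

We show by induction that $\theta_k\le124\sqrt t\le1/20$ whenever $R_{k-1}\le2^q$. If $R_{k-1}\le32$, then $\|\xi_{k-1}\|_\infty\le31/32$.

Otherwise, let $2^s\le R_{k-1}<2^{s+1}$, and consider $j\in\{s-4,\dots,s-1\}$. By the induction hypothesis, $R_{l-1}\ge0.95R_l$ for $l<k$. The indices $l$ in the $j$-th window of (3.3) therefore satisfy

$$\sum_l(R_l-R_{l-1})\ge(0.95\cdot1.9-1.1)2^j\ge R_{k-1}/64 .$$

Thus each of the four corners of $[-1,1]^2$ has weight at least $1/64$ in $\xi_{k-1}$. The corners sum to zero, so $\|\xi_{k-1}\|_\infty\le15/16$.

In both cases, $\|\xi_k-\xi_{k-1}\|_\infty=\theta_k\|\eta_k-\xi_{k-1}\|_\infty\ge\theta_k/32$. Estimate (2.2) gives $t\ge\frac12e^{-2}(\theta_k/32)^2$, which completes the induction.

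*Step 4: the count.* While $R_k\le2^q$, we have $x_{k,1}\le e^{-\sqrt M}$. By (2.1), $B_t(x_k)$ then contains no minimizer. A complete run therefore has a first index $k\le N$ with $R_k>2^q$, and

$$q\log2<\log R_k\le2\sum_{l\le k}\theta_l\le248N\sqrt t .\qquad\square$$

**Corollary 3.3.** *If $n\ge3$, $t\le10^{-7}$ and $\log\log(1/\varepsilon)\ge1/t$, the worst-case length of a run of (1.1) under (H1) is of order $t^{-1/2}\log\log(1/\varepsilon)$, with constants depending only on $n$.*

*Proof.* In this range, the second term in Theorem 3.1 is at most a constant times the first. □

**Remark 3.4.** Take $\varepsilon=\min_ix_{0,i}$, and suppose that some minimizer $x^*$ has all coordinates at least $\kappa>0$. Then (2.1) gives $M\le(D(x^*,x_0)+1)/\kappa$. For fixed $n,t,\kappa$, Theorem 3.1 is therefore logarithmic in $D(x^*,x_0)$, whereas the bound of [6] is linear.

## 4. Balls Restricted to the Simplex

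Now suppose that $\operatorname{dom}f\subset\Delta$, and replace $B_t(x)$ by $B_t(x)\cap\Delta$. This is the choice $C=\Delta$ in [6]. It does not affect the ball-proximal method.

For (1.1), the second identity in (2.4) now holds only up to a multiple of $\mathbf 1$. Conversely, for positive $x_k,w_k\in\Delta$, these conditions imply that $x_k$ is the projection of $w_k$ onto the restricted ball. Identity (2.5), with the stated signs, still holds for $z\in\Delta$.

**Theorem 4.1.** *Assume (H1) and $\operatorname{dom}f\subset\Delta$, and restrict the balls to $\Delta$. Every run of (1.1) has $N\le M/t$. Conversely, let $n\ge4$, $\lambda>0$, $t\le1/16$ and $M\ge M_0(n,t)$. Then there is such a problem, with $f$ polyhedral, that has a run of length $\lfloor M/(75\sqrt t)\rfloor$.*

*Proof.* The upper bound follows from (2.5), since $D(z,x_0)\le M$ on $\Delta$. For the lower bound, take $\lambda=1$ and first let $n=4$. Put

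$$\Lambda=M/3,\qquad\theta=\sqrt t/\Lambda,\qquad N=\lfloor\Lambda/(25\sqrt t)\rfloor .$$

All estimates below are for fixed $t$ and large $\Lambda$.

*Step 1: the sequence.* For $p\in\mathbb R^3$, let $\chi(p)\in\Delta$ be proportional to $(e^{p_1},e^{p_2},e^{p_3},1)$. We construct $x_k=\chi(p_k)$ and $w_k=\chi(r_k)$ with

$$p_0=(\Lambda,\Lambda,-\Lambda),\qquad p_k=(1-\theta)p_{k-1}+\theta r_k,\qquad r_{k,1}=-10\Lambda,\qquad r_{k,3}=k/N .$$

Then $x_0\ge\varepsilon\mathbf 1$. Since $N\theta\le1/25$, we have $p_{k,1}\in[\Lambda/2,\Lambda]$ and $p_{k,3}\in[-\Lambda,-\Lambda/2]$.

It remains to choose $y_k=p_{k,2}-p_{k,1}$. Suppose that $|y_{k-1}|\le1$. Let $y_k$ range over the interval of length $4\sqrt t$ that starts at $y_{k-1}$ and points towards $0$, in either direction if $y_{k-1}=0$. This interval lies in $[-1,1]$.

The last two coordinates of $x_k$ are at most $e^{-\Lambda/2}$, and their logarithms change by $O(1)$. So, up to a uniform $o(1)$, $D(x_k,x_{k-1})$ is the divergence between the Bernoulli laws with log-odds $y_k$ and $y_{k-1}$. The logistic function $\sigma$ has $\sigma'>0.19$ on $[-1,1]$. Hence this divergence goes from $0$ to more than $1.5t$ along the interval, and we can choose $y_k$ with $D(x_k,x_{k-1})=t$. With this choice,

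$$r_{k,2}=r_{k,1}+y_{k-1}+(y_k-y_{k-1})/\theta\in[-15\Lambda,-5\Lambda].$$

*Step 2: the function.* We have $w_{k,1},w_{k,2}\le e^{-5\Lambda}$. Consequently $\omega_k:=w_{k,3}=\sigma(k/N)+O(e^{-5\Lambda})$, and $\omega_{k+1}-\omega_k\ge1/(6N)$.

The vector $a_k=(p_k-r_k,0)$ equals $\log x_k-\log w_k$ up to a multiple of $\mathbf 1$. Its first two entries have modulus at most $17\Lambda$. Writing $Q_k=-a_{k,3}$, we find

$$Q_k-Q_{k+1}\ge\theta\Lambda/2-1/N\ge\sqrt t/4 .$$

Choose $F_k$ with $F_k-F_{k+1}=\frac12(Q_k+Q_{k+1})(\omega_{k+1}-\omega_k)$. Summing these increments between $k$ and $l\ne k$ gives

$$F_l-F_k-\langle a_k,w_l-w_k\rangle\ge\frac{\sqrt t}{48N}-34\Lambda e^{-5\Lambda}>0 .$$

Define $f(z)=\max_k\{F_k+\langle a_k,z-w_k\rangle\}$ on $\Delta$. Then $a_k+\mathbb R\mathbf 1\subset\partial f(w_k)$, so $w_k=J_1(x_k)$, and $x_k$ solves (1.1). By (2.5), every minimizer $z$ has $D(z,x_{k-1})>t$. Thus $(x_k)$ is a run.

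For $n>4$, split the first coordinate of every $x_k$ and $w_k$ into $n-3$ equal parts, and let $f$ depend on their sum. This preserves the divergences and the optimality conditions. □

## 5. Comparison with the Ball-Proximal Method

**Theorem 5.1.** *Fix $n\ge1$ and $0<t\le1$. As $\varepsilon\to0$, the greatest length of a run of the ball-proximal method under (H1) is*

$$\big(\log^*(1/\varepsilon)+O_{n,t}(1)\big)^n .$$

*Proof of the upper bound.* Since $w_k=x_k$, Lemma 2.1 gives $t\le D(x_m,x_k)\le nM$ for $0\le k<m\le N$. Put $\delta=t/(10n)$ and $r=\log^*(nM/\delta+1)$. For each coordinate $i$, color the indices as follows.

- If $j\sqrt\delta<\sqrt{x_{k,i}}\le(j+1)\sqrt\delta$ for an integer $j\ge1$, give $k$ the color $j$.
- For the indices with $x_{k,i}\le\delta$, apply Lemma 2.2 to $x_{k,i}/\delta$ with $u=1$, using $r+1$ further colors.

By (2.3) and the homogeneity of $d$, indices $k<m$ of the same color satisfy $d(x_{m,i},x_{k,i})\le9\delta$. Since $9n\delta<t$, no two indices have the same color in every coordinate. Hence $N+1\le(r+1+\delta^{-1/2})^n$.

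*Proof of the lower bound.* We build a counter with $L^n$ states.

*Step 1: states.* Identify the coordinates with the residues modulo $n$. A *state* is a subset of $\{0,\dots,nL-1\}$ with one element in each residue class. That element is the *level* of the corresponding coordinate.

List the states $I_0,\dots,I_N$, where $N=L^n-1$, in decreasing order of $\sum_{j\in I}2^j$. Let $j$ be the least element of $I_{k-1}$ that is at least $n$. Step $k$ acts as follows:

- the levels above $j$ are *kept*;
- the level $j$ *moves* to $j-n$;
- each level below $j$ is *reset* to the level of the same coordinate in $(j-n,j)$.

Indeed, the highest level at which a later state differs from $I_{k-1}$ is at least $j$, and this rule produces the largest such state. A level $j$ can be kept in at most $2^j$ consecutive steps, because the states involved differ only below $j$.

*Step 2: iterates.* For a large $\rho$, set $\rho_j=\rho^{4^j}$ for $0\le j<n$, and $\rho_{j+n}=e^{3\rho_j}$. Induction gives $\rho_{j+1}\ge\rho_j^4$, and hence $\rho_j^{1/4}\ge4^{2^j}$. Below, $o(1)$ refers to $\rho\to\infty$ and is uniform in $L$ and in the indices.

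Write $P_{k,i}=\log(1/x_{k,i})$. Initially, and after a reset, a coordinate at level $j$ is given $P=\rho_j$. A kept coordinate has its $P$ divided by $4$. The moving coordinate is increased until $D(x_k,x_{k-1})=t$.

We verify inductively that a coordinate at level $j$ has

$$\rho_j^{3/4}\le P\le4\rho_j .\tag{5.1}$$

For a kept or reset coordinate, the old and new values $P,P'$ are both large, and $P\le4P'$. It therefore contributes at most $o(1)$ to each of $D(x_k,x_{k-1})$ and $\langle g_k,x_k\rangle$.

Since $d(c/P,e^{-P})\to c$ as $P\to\infty$, the moving coordinate $i$ satisfies

$$x_{k,i}=\frac{t+o(1)}{P_{k-1,i}},\qquad g_{k,i}=(1-o(1))P_{k-1,i}.\tag{5.2}$$

It therefore arrives at level $j-n$ with $P\in[\rho_{j-n},4\rho_{j-n}]$. Together with the bound on consecutive divisions, this proves (5.1). We also obtain $\langle g_k,x_k\rangle\le t+o(1)$.

*Step 3: the inequality*

$$\langle g_k,x_m-x_k\rangle>0\qquad(m>k).\tag{5.3}$$

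Let $j$ be the largest level of $I_{k-1}$ that is not kept throughout steps $k,\dots,m$. Let $i$ be its coordinate, and $s$ the first of these steps at which it is not kept. All higher levels are kept, so $j$ moves at step $s$. We have $g_{k,i}\ge\frac34P_{k-1,i}$. Negative entries of $g_k$ come only from resets, and are at least $-\rho_{j-1}\ge-\rho_j^{1/4}$.

Suppose first that $m>s$. The level $j-n$ is the smallest element of $I_s$, so it is not kept at step $s+1$. From then until step $m$, coordinate $i$ is either at a level at most $j-2n$, or at level $j-n$ following a reset. In both cases $P_{m,i}\le\rho_{j-n}$, that is, $x_{m,i}\ge\rho_j^{-1/3}$. Hence

$$\langle g_k,x_m\rangle\ge\tfrac34\rho_j^{5/12}-n\rho_j^{1/4}>2t .$$

Suppose next that $m=s>k$. Then $P_{m-1,i}\le P_{k-1,i}/4$, so (5.2) gives $g_{k,i}x_{m,i}\ge3t-o(1)$. Every coordinate $l$ with $g_{k,l}<0$ has a level below $j$, and is reset at step $m$ to a level above $j-n$. Thus $x_{m,l}\le e^{-\rho_{j-n+1}}\le1/\rho_j$. The negative terms sum to $o(1)$, and again $\langle g_k,x_m\rangle>2t$.

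Since $\langle g_k,x_k\rangle\le t+o(1)$, inequality (5.3) follows once $\rho=\rho(n,t)$ is large.

*Step 4: the function.* For $k=N,\dots,1$, define $\ell_k(z)=F_k-\mu_k\langle g_k,z-x_k\rangle$. First choose $F_k>\ell_m(x_k)$ for all $m>k$. Then use (5.3) to choose $\mu_k>0$ with $\ell_k(x_m)<F_m$ for all $m>k$.

Let $f=\max_k\ell_k$ on $[0,1]^n$. Near $x_k$ it equals $\ell_k$. Hence $x_k$ is the unique minimizer of $f+\mu_kD(\cdot,x_{k-1})$, and therefore of $f$ on $B_t(x_{k-1})$. It is not a global minimizer, so $(x_k)$ is a run of length $L^n-1$.

Finally, $P_{0,i}\le\rho_{nL}\le\exp^{[L]}(4\rho)$. So $x_0\ge\varepsilon\mathbf 1$ for a choice $L=\log^*(1/\varepsilon)-O_{n,t}(1)$. □

## 6. The Linear Bound Is Sharp for Monotone Inclusions

We return to balls in the orthant. The next example shows that Theorem 3.1 does not extend to inclusions. It rests on the classical conservation of relative entropy in the rock–paper–scissors game [8].

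**Proposition 6.1.** *For $n\ge3$ and any admissible $t,\lambda,\varepsilon$, there are $A$ and $x_0$ satisfying (H0) for which complete runs of (1.1) exist and every one of them has $N\ge(\frac23M-\log3)/t-1$.*

*Proof.* As before, take $n=3$ and $\lambda=1$. Let $Sz=(z_2-z_3,z_3-z_1,z_1-z_2)$ and $A=\delta S+N_\Delta$, where $N_\Delta$ is the normal cone and $\delta>0$. The only zero of $A$ is $x^*=\mathbf 1/3$. For $x_0=(\varepsilon,\varepsilon,1-2\varepsilon)$, we have $D(x^*,x_0)\ge\frac23M-\log3$.

Since $S$ is skew and $Sx^*=0$, the last term of (2.5) vanishes at $z=x^*$. Thus

$$D(x^*,x_{k-1})-D(x^*,x_k)=t+\langle g_k,w_k-x_k\rangle .\tag{6.1}$$

Suppose that, along a sequence $\delta\to0$, there are complete runs with $(N+1)t<D(x^*,x_0)$. We may assume that $N$ is fixed. By (6.1), the iterates stay in a compact subset of the open orthant, so we may also assume that all $x_k,w_k,\theta_k$ converge.

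In the limit, (2.4) holds and $w_k=x_k/\|x_k\|_1$. If $x_{k-1}\in\Delta$ and $\theta_k<1$, then (2.4) makes $x_k$ proportional to $x_{k-1}$. This forces $w_k=x_{k-1}$ and then $x_k=x_{k-1}$, contradicting $D(x_k,x_{k-1})=t$. By induction, $\theta_k=1$ and $x_k=w_k\in\Delta$ for all $k$.

Now (6.1) gives $D(x^*,x_N)=D(x^*,x_0)-Nt>t$ in the limit, which contradicts completeness. So every sufficiently small $\delta$ has the required property. □

## 7. Discussion

All our counts concern exact steps in fixed dimension. The constant in Theorem 3.1 is exponential in $n$, and we have not optimized it.

Three points are not settled here. First, Corollary 3.3 identifies the factor $t^{-1/2}$ only when $\varepsilon$ is small in terms of $t$; a uniform statement would require removing the second term in Theorem 3.1. Second, the lower bound in Theorem 4.1 is for one selection of fixed points, and we do not prove it for every selection. Third, we do not determine the worst case of (1.1) for $n\le2$ in the orthant or $n\le3$ in the simplex.

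## 8. Conclusion

For entropic minimization on the cube, in fixed dimension $n\ge3$ and with a small fixed radius, the Bregman Ball-Picard method with orthant balls needs exponentially fewer steps than its Fejér estimate predicts. It still needs asymptotically more than the ball-proximal method, whichever fixed points are selected. For $n\ge4$, its worst case also changes order with the set in which the balls are taken. The Euclidean equivalence of the two methods therefore does not carry over to Bregman geometry.
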